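# A generic two-harmonic phase response makes instantaneous meals irreversible in a model of peripheral clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Peripheral circadian clocks take timing information from the brain and from food. We ask whether one input can exactly undo or imitate the other in the two-population oscillator model of Huang, Zhang and Braun. We assume that the phase response curve has two harmonics, has a zero, and satisfies a nonresonance condition, which we verify for almost all coefficients and for the published ones. We prove that the phase maps produced by feeding generate a free product with the Möbius group, which contains the effect of all coupling during a fast. For instantaneous meals, three things follow at every coupling strength: no later input cancels a meal's effect on the phase map, this map determines the total intake, and every periodic regime locks an interval of natural frequencies at every rational ratio. For uncoupled cells, the locking statement holds for every nonconstant, piecewise constant periodic schedule, at ratios up to one cycle per period. In particular, four evenly spaced meals can hold a suitably tuned tissue with weak central input on home time indefinitely. Finally, for every $q\ge2$ and sufficiently short meals, the continuum model has a collective rhythm of exactly $q$ days under a daily schedule. All results are exact statements about the noise-free model. We do not estimate the size of these effects or the stability of the $q$-day rhythms.

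## 1 Introduction

The clocks of organs such as the liver respond both to the central clock and to meals. Models of this hierarchy show that its two levels can recover from jet lag at different speeds, and even in opposite directions [1,2]. Huang, Zhang and Braun [3] describe each level as a population of Kuramoto oscillators, driven through a phase response curve with two harmonics [4]. They use four evenly spaced meals as a baseline intended to minimize the food cue. Their simulations show that a few large breakfasts can make up for the weaker central input of an older subject.

Both uses of food rest on a kind of cancellation. In the baseline, meals should offset one another. In the intervention, meals should stand in for a signal from the brain. Can such cancellations be exact, so that they work for every initial phase of a cell? Can light, coupling or further eating ever erase a meal?

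For a sinusoidal response curve, exact cancellations are common. Every input then acts by a Möbius transformation of the circle [5,6], and these transformations form a group of dimension three. This structure underlies the Ott–Antonsen reduction [7], and it confines the phase locking of a cell to integer ratios [8].

A second harmonic is known to destroy this structure. Glutsyuk and Rybnikov [9] showed that the group generated becomes dense among orientation-preserving circle diffeomorphisms. They also showed that *some* analytic forcing produces locking at every rational ratio. This does not determine the relations in the group, or what a prescribed schedule does. Herman's argument for the Arnold family [10] gives locking at all ratios, but it needs a phase map that extends to an entire function. Absence of relations has been proved for groups built from translations, powers and the exponential by Cohen [11] and Panazzolo [12], and Brudnyi [13] applied Cohen's theorem to return maps of differential equations. Those results do not cover the maps that arise here.

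We obtain four results, all for nonresonant two-harmonic response curves with a zero. First, feeding maps and Möbius maps generate a free product. Second, the sizes and order of instantaneous meals can therefore be recovered from the phase map, up to one trivial ambiguity, without knowing the light schedule or any coupling strength. Third, every periodic plan of instantaneous meals locks cells at every rational ratio, and a version holds for meals of any duration in uncoupled cells. Finally, for short meals, this locking produces collective rhythms of any prescribed number of days in the fully coupled continuum model.

Our main tool adapts the differential-algebraic arguments of Ax [14] and Rosenlicht [15]. Ax's theorem is also used in [12]. The independence theorems of [15–17] concern solutions of autonomous equations in one common time variable. A sequence of meals requires a version in which each link of a chain has its own time variable.

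## 2 Method: describing meals and coupling by circle maps

Let $Z_F$ and $Z_L$ be the averages of $e^{i\phi}$ over the peripheral and central populations. In the model of [3], a peripheral cell with natural frequency $\omega$ obeys

$$\dot\phi=\omega+\operatorname{Im}\big(h(t)e^{-i\phi}\big)+F(t)M(\phi),\qquad h=K_{FF}Z_F+K_{LF}e^{i\alpha}Z_L. \tag{1}$$

Here $F\ge0$ is the feeding rate, and

$$M(\phi)=\sigma-A_1\sin(\phi+\zeta_1)-A_2\sin(2\phi+\zeta_2). \tag{2}$$

A central cell obeys the same equation with field $K_{LL}Z_L+K_{FL}e^{-i\alpha}Z_F$ and light stimulus $L(t)Q(\phi)$, where $Q$ is a multiple of $M$. Light and all three aging mechanisms of [3] reach a peripheral cell only through $h$. We therefore allow $h$ to be any bounded measurable function.

The *phase map* of a time interval sends the initial phase of a cell to its final phase. During a fast, $z=e^{i\phi}$ satisfies $\dot z=i\omega z+\frac12(h-\bar hz^2)$. The phase map then belongs to the group $G$ of Möbius transformations preserving the unit disc [6].

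Let $E_c^s$ be the time-$s$ map of $\dot\phi=c+M(\phi)$, and put $\Gamma_c=\{E_c^s:s\in\mathbb R\}$. If $c+M$ has a real zero, then $s\mapsto E_c^s$ identifies $\Gamma_c$ with $\mathbb R$. When $h=0$, eating at a constant rate $F>0$ for a time $t$ acts by $E_{\omega/F}^{Ft}$. An *instantaneous meal* of size $s>0$ acts by $E_0^s$. For any $\omega$ and $h$, this is the limit of eating the amount $s$ in a vanishingly short time.

The map $E_c^s$ is holomorphic near the unit circle and preserves the rational one-form

$$\eta_c=\frac{d\phi}{c+M(\phi)}=\frac{z\,dz}{P_c(z)},\qquad P_c=iz^2(c+M). \tag{3}$$

For $A_2\ne0$, the polynomial $P_c$ has degree four and $P_c(0)\ne0$. The only zeros of $\eta_c$ are therefore $0$ and $\infty$. Following [17], a rational form on the sphere is of *general type* if it is neither $du$ nor a constant multiple of $du/u$ for a rational function $u$.

We make three assumptions throughout:

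1. $A_1A_2\ne0$;
2. $M$ has a real zero;
3. $M$ is *nonresonant*, meaning that $\eta_c$ is of general type for every real $c$.

When the four complex zeros of $c+M$ are simple, the third condition says that the slopes $M'$ at these zeros are not all rational multiples of one another.

**Lemma 1.** *Suppose that $\kappa=A_1/A_2\notin\{0,4,-4\}$ and that $e^{i(\zeta_2-2\zeta_1)}$ is transcendental over $\mathbb Q(\kappa)$. Then $M$ is nonresonant.*

The proof is in Section S1. For each admissible $\kappa$, the lemma excludes only countably many values of $\zeta_2-2\zeta_1$. The curve in [3] has $\sigma=0.05$, amplitudes $0.4$ and $0.2$, and phases $0.2$ and $-1.8$. It changes sign, it has $\kappa=2$, and $e^{-2.2i}$ is transcendental by the Hermite–Lindemann theorem. It thus satisfies all three assumptions.

We next show that a form of general type has few algebraic symmetries. The residue argument is due to Rosenlicht [15]; see also [17]. From here on, algebraic dependence of functions is over $\mathbb C$.

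**Lemma 2.** *For every rational form $\eta$ of general type there is a nonconstant rational function $\chi$ with the following property. If $y,\tilde y$ are nonconstant, algebraically dependent meromorphic functions on a disc and $y^*\eta=\tilde y^*\eta$, then $\chi(y)=\chi(\tilde y)$.*

*Proof.* Since $\eta$ is not exact, it has a nonzero residue. Choose a $\mathbb Q$-linear map $\lambda:\mathbb C\to\mathbb Q$ such that the numbers $n_a=\lambda(\operatorname{Res}_a\eta)$ are integers, not all zero. They sum to zero, so there is a rational function $u$ of order $n_a$ at each point $a$ of the sphere. Put $\chi=(du/u)/\eta$. This function is nonconstant because $\eta$ is of general type.

On the compact Riemann surface with function field $\mathbb C(y,\tilde y)$, we have $\operatorname{ord}_p u(y)=\lambda(\operatorname{Res}_p y^*\eta)$ at every point $p$, and likewise for $\tilde y$. Thus $u(y)/u(\tilde y)$ has no zeros or poles and is constant. Hence $y^*(du/u)=\tilde y^*(du/u)$. Dividing by $y^*\eta=\tilde y^*\eta$ gives the claim. ∎

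**Lemma 3.** *If $E_c^s$ is not the identity of the circle, then $z$ and $E_c^s(z)$ are algebraically independent.*

*Proof.* For $\eta=\eta_c$, the form $du/u$ above is $\sum n_a\,dz/(z-a)$, summed over the distinct roots of $P_c$, with $\sum n_a=0$. It is therefore $dz/P_c$ times a polynomial of degree at most two. Hence $\chi=\chi_1z+\chi_0+\chi_{-1}/z$.

If $z$ and $E_c^s(z)$ are dependent, Lemma 2 gives $\chi(E_c^s(z))=\chi(z)$. Then either $E_c^s(z)=z$ or $zE_c^s(z)$ is constant. The second alternative reverses the orientation of the circle and is impossible. ∎

The central step passes from one meal to a chain of meals.

**Proposition 4.** *Let $\eta^1,\dots,\eta^n$ be rational forms of general type, no two consecutive ones being constant multiples of each other. Let $z_0,\dots,z_n$ be nonconstant meromorphic functions on a disc such that*

$$z_j^*\eta^j=z_{j-1}^*\eta^j,\qquad 1\le j\le n. \tag{4}$$

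*If each pair $z_{j-1},z_j$ is algebraically independent, then $z_0,\dots,z_n$ are algebraically independent.*

*Proof.* Suppose not. Take a shortest dependent block of consecutive functions and relabel it $z_0,\dots,z_m$. Then $m\ge2$, and both $z_0,\dots,z_{m-1}$ and $z_1,\dots,z_m$ are independent. The field $\mathcal F=\mathbb C(z_0,\dots,z_m)$ is the function field of an irreducible hypersurface $V=\{R=0\}\subset\mathbb C^{m+1}$.

Write $\eta^j=\rho_j(z)\,dz$, and let $D=d/dz_0$ act on functions on the disc. By (4),

$$Dz_j=\frac{\rho_j(z_{j-1})}{\rho_j(z_j)}\,Dz_{j-1}.$$

So $D$ is a derivation of $\mathcal F$, that is, a rational vector field on $V$. Its kernel is $\mathbb C$, because the elements of $\mathcal F$ are functions on the disc.

Consider the $m$ closed rational forms on $V$ given by

$$\xi_j=\rho_j(z_j)\,dz_j-\rho_j(z_{j-1})\,dz_{j-1}.$$

They all annihilate $D$. The annihilator of $D$ has dimension $m-1$ over $\mathcal F$, so there is a nontrivial relation $\sum e_j\xi_j=0$ with $e_j\in\mathcal F$. Choose one with as few terms as possible and with one coefficient equal to $1$.

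By Cartan's formula, the Lie derivative of each $\xi_j$ along $D$ vanishes. Therefore $\sum(De_j)\xi_j=0$. This relation is shorter, so it is trivial, and every $e_j$ is constant. With $e_0=e_{m+1}=0$, we obtain

$$\sum_{j=0}^m\theta_j(z_j)\,dz_j=0\quad\text{on }V,\qquad \theta_j=e_j\rho_j-e_{j+1}\rho_{j+1}. \tag{5}$$

If $e_1=0$, then (5) is a relation among the independent differentials $dz_1,\dots,dz_m$. All $\theta_j$, and hence all $e_j$, would vanish. So $e_1\ne0$, and similarly $e_m\ne0$. It follows that $\theta_0$ and $\theta_m$ are nonzero. Also $\theta_1\ne0$, because $\eta^1$ and $\eta^2$ are not proportional.

Choose a point of $V$ at which all $\theta_j(z_j)$ are finite and $\theta_0(z_0)$, $\theta_1(z_1)$, $\theta_m(z_m)$ and $\partial R/\partial z_m$ are nonzero. Near this point, solve $R=0$ for $z_m$ and freeze $z_2,\dots,z_{m-1}$. This gives a holomorphic function $Y(x,b)$ of $x=z_0$ and $b=z_1$. By (5),

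$$e_m\rho_m(Y)\,\partial_xY=-\theta_0(x),\qquad e_m\rho_m(Y)\,\partial_bY=-\theta_1(b). \tag{6}$$

For each fixed $b$, the function $Y(\cdot,b)$ is nonconstant and algebraic over $\mathbb C(x)$. Any two of these functions are thus algebraically dependent. By the first equation in (6), they pull $\eta^m$ back to the same form. Lemma 2 now shows that $\chi(Y(x,b))$ does not depend on $b$. Since $\chi$ has finite fibers, $\partial_bY=0$. This contradicts the second equation in (6). ∎

## 3 Results: exact consequences for feeding and entrainment

### 3.1 Absence of cancellation between meals and central signals

**Theorem 1.** *Under assumptions 1–3, the group of circle diffeomorphisms generated by $G$ and all $\Gamma_c$, $c\in\mathbb R$, is their free product.*

*Proof.* A reduced word that contains a feeding map has the form

$$W=b_nE_nb_{n-1}\cdots b_1E_1b_0,\qquad b_j\in G,\quad E_j\in\Gamma_{c_j}\setminus\{\mathrm{id}\},$$

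where for each $0<j<n$ either $b_j\ne\mathrm{id}$ or $c_j\ne c_{j+1}$. We must show that $W\ne\mathrm{id}$. Put

$$B_j=b_{j-1}\cdots b_0,\qquad \eta^j=B_j^*\eta_{c_j},\qquad z_0=z,\qquad z_j=B_j^{-1}E_jB_j(z_{j-1}).$$

These functions are holomorphic near the unit circle, they satisfy (4), and $W(z)=B_{n+1}(z_n)$. Consecutive ones are independent by Lemma 3.

Suppose that $\eta^j$ and $\eta^{j+1}$ are proportional. Then $b_j^*\eta_{c_{j+1}}=C\eta_{c_j}$ for a constant $C$. The map $b_j$ preserves both the disc and the zero set $\{0,\infty\}$, so it is a rotation by some angle $\vartheta$. Thus

$$c_j+M(\phi)=C\big(c_{j+1}+M(\phi+\vartheta)\big).$$

Comparing the first and second harmonics gives $Ce^{i\vartheta}=Ce^{2i\vartheta}=1$. Hence $b_j=\mathrm{id}$, $C=1$ and $c_j=c_{j+1}$, which was excluded.

Proposition 4 now shows that $z$ and $W(z)$ are algebraically independent. In particular, $W\ne\mathrm{id}$. ∎

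A *history* consists of a frequency $\omega$, a finite time interval, a bounded field $h$, and finitely many instantaneous meals. Its phase map is

$$\Phi=b_nE_0^{s_n}b_{n-1}\cdots b_1E_0^{s_1}b_0, \tag{7}$$

where the $b_j\in G$ describe the fasts. If a fast acts as the identity, the two adjacent meals act as one, and we add their sizes. We call the resulting ordered list of sizes the *meal record*.

**Theorem 2.** *Under assumptions 1–3, the following hold for histories with instantaneous meals.*

*(a) If a history contains a meal, its phase map is not in $G$. It therefore differs from the phase map of every history without meals.*

*(b) Two histories with the same phase map have the same meal record, even if their frequencies, durations and fields differ.*

*(c) Let $N\ge8n+7$. For almost every choice of $N$ initial phases, any two histories with at most $n$ meals whose phase maps agree at these phases have the same meal record.*

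*Proof.* After merging meals and omitting identity factors, (7) is a reduced word, because all sizes are positive and $\Gamma_0\cong\mathbb R$. Parts (a) and (b) follow from the uniqueness of reduced words in a free product.

For (c), we use the dimension count behind Sontag's identification theorem [18]. The words (7) are parametrized analytically by $p\in G^{n+1}\times\mathbb R^n$, a manifold of dimension $4n+3$. Put

$$u(p,p',x)=|\Phi_p(e^{ix})-\Phi_{p'}(e^{ix})|^2.$$

If $\Phi_p\ne\Phi_{p'}$, every zero of $u$ in $x$ is a simple zero of some derivative $\partial_x^ku$. For fixed $k_1,\dots,k_N$, the conditions

$$\partial_x^{k_i}u(p,p',x_i)=0\ne\partial_x^{k_i+1}u(p,p',x_i),\qquad 1\le i\le N,$$

define a manifold of dimension $8n+6$ in the variables $(p,p',x_1,\dots,x_N)$. Its projection to the $N$-torus has measure zero. Outside the countable union of these projections, agreement at the $x_i$ forces $\Phi_p=\Phi_{p'}$, and (b) applies. ∎

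The exceptional set in (c) does not depend on the histories, so the observed cells may themselves contribute to $h$. Two exact snapshots of $8n+7$ generically placed cells with a common frequency therefore determine the meal record.

Part (a) also bears on the reduction in [3]. On the Ott–Antonsen manifold, the phases at each frequency follow a Poisson kernel, which is a Möbius image of the uniform distribution. An orientation-preserving diffeomorphism that preserves the uniform distribution is a rotation, so one that takes a Poisson kernel to another lies in $G$. A frequency class that starts with a Poisson density thus leaves the manifold at its first instantaneous meal and is off it at every later time.

### 3.2 Locking at every rational ratio

Suppose that $h$ and the feeding schedule have period $T$. Let $\Phi_\omega:\mathbb R\to\mathbb R$ be the lifted phase map over one period. Its rotation number

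$$\varrho(\omega)=\lim_{k\to\infty}\frac{\Phi_\omega^k(x)}{2\pi k}$$

counts cycles per period. For fixed $h$, it is continuous, nondecreasing and onto $\mathbb R$; see [19] for the standard facts about circle maps. We call the compact interval $\varrho^{-1}(p/q)$ the $p/q$ *locking range*.

**Theorem 3.** *Make assumptions 1–3.*

*(a) For any bounded $T$-periodic field $h$ and any nonempty $T$-periodic plan of instantaneous meals, every rational locking range has positive length.*

*(b) Let $h=0$, and let $F\ge0$ be any nonconstant $T$-periodic step function. Every locking range with $|p/q|\le1$ has positive length. Any other locking range can be a single point only if, at that frequency, one of the steps acts as the identity of the circle.*

*Proof.* Suppose that the $p/q$ range is a single point $\omega$. If $\Phi_\omega^q(x)>x+2\pi p$ for some $x$, this inequality persists at slightly smaller frequencies. Their rotation number is then at least $p/q$, and by monotonicity equal to it, which is a contradiction. The opposite inequality is excluded in the same way. Hence $\Phi_\omega^q$ is the identity of the circle. In case (a), this contradicts Theorem 2(a).

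In case (b), start the period at a jump of $F$. Each step acts by a rotation if $F_j=0$, and by $E_{\omega/F_j}^{F_jt_j}$ otherwise, where $t_j$ is its duration.

Suppose first that $c+M$ has a real zero for some $c=\omega/F_j$ with $F_j>0$. The projection of the free product onto $\Gamma_c\cong\mathbb R$ sends $\Phi_\omega^q$ to a positive number, which is a contradiction. This case includes $\omega=0$.

Otherwise $\omega\ne0$ and no velocity $\omega+F_jM$ vanishes. Evaluating at a zero of $M$ shows that every velocity has the sign of $\omega$. Cyclically consecutive steps have different rates, so they lie in different factors of the free product. By Theorem 1, the equation $\Phi_\omega^q=\mathrm{id}$ forces some step to act as the identity. That step moves every phase by at least $2\pi$, and the remaining steps move it strictly further in the same direction. Therefore $|p/q|>1$. ∎

There is no restriction on the strength of the stimulus. Part (b) also applies to an isolated central cell under a square-wave light–dark cycle of any nonzero intensity.

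### 3.3 Evenly spaced meals as a time cue

Call a frequency *regular* if its period map either has irrational rotation number, or has periodic points that are all hyperbolic. In the second case there are finitely many cycles, and at least one is attracting. Almost every frequency is regular (Lemma S1).

Now take the baseline of [3]: one meal every six hours, each of the same size and duration, eaten at a constant rate and followed by a fast. A six-hour flight leaves this schedule unchanged.

**Corollary.** *Under assumptions 1–3, for each such schedule there are a frequency $\omega_*$ and a solution $\phi_*$ of (1) with $h=0$ and $\phi_*(t+24)=\phi_*(t)+2\pi$ that have the following property. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, in the finite two-population model, the bounds*

$$|K_{LF}|<\varepsilon',\qquad \max_k|\omega_k^F-\omega_*|<\varepsilon',\qquad \max_k|\phi_k^F(0)-\phi_*(0)|<\varepsilon'$$

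*imply $\max_k|\phi_k^F(t)-\phi_*(t)|<\varepsilon$ for all $t\ge0$. This holds for all population sizes, all $K_{FF}\ge0$, all central parameters and all light schedules.*

*Proof.* Apply Theorem 3(b) with $T=6$, and choose a regular $\omega_*$ in the $1/4$ range. Let $\phi_*$ be an attracting periodic solution. Then

$$\exp\int_0^tF\,M'(\phi_*)\,dt'=w(t)e^{-\beta t},$$

where $\beta>0$ and $w$ is positive and periodic.

Put $u=\max_k|\phi_k^F-\phi_*|$. While $u<\pi/2$, the coupling within the peripheral population does not push an extreme cell outward. So $\dot u\le FM'(\phi_*)u+C(u^2+\varepsilon')$ almost everywhere. The function $v=u/w$ then satisfies

$$\dot v\le-\beta v+C'(v^2+\varepsilon').$$

For any small fixed $v_0>0$ and sufficiently small $\varepsilon'$, it starts below $v_0$ and cannot cross that level. ∎

A tissue in this regime keeps its home phase after the flight, whatever the central clock does. The second harmonic is essential. If $A_2=0$, a six-hour map with rotation number $1/4$ is a Möbius map of order four, and it favors no phase.

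### 3.4 Collective rhythms lasting several days

Finally, consider the continuum model with frequency densities $g_F$ and $g_L$. A solution assigns to each population and frequency a probability measure $\mu_\omega$ of initial phases, which is transported by the phase maps $\Phi_{\omega,t}$. The fields are determined self-consistently by

$$Z(t)=\iint e^{i\Phi_{\omega,t}(x)}\,d\mu_\omega(x)\,g(\omega)\,d\omega. \tag{8}$$

As usual, locked cells are described by point masses.

Let $T$ be one day, and let $L$ be bounded and $T$-periodic. Each day has $n\ge1$ meals of sizes $s_j>0$, starting at times $0<t_1<\dots<t_n<T$. Each meal is eaten at a constant rate over a duration $\tau$, where $\tau=0$ means instantaneous.

**Theorem 4.** *Make assumptions 1–3, and let $g_F$ be everywhere positive, as the Lorentzian of [3] is. Fix the light schedule, the meal times and sizes, $\alpha$, and any four coupling strengths. For every integer $q\ge2$ there is $\tau_q>0$ such that, for $0\le\tau<\tau_q$, the model has a solution whose order parameters $(Z_F,Z_L)$ repeat after $q$ days and after no smaller whole number of days.*

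For instantaneous meals, all these rhythms coexist. The proof distributes locked cells unevenly among their attracting branches, as in multibranch entrainment [20,21]. The difficulty is to do so self-consistently, without cancellation between different frequencies.

*Proof.* **Step 1: a test for period $q$.** Take $h=0$ and $\tau=0$. By Theorem 3(a), there is a regular frequency $\omega_*$ in the $1/q$ range. Let $x_0,\dots,x_{q-1}$ be the successive daily phases on an attracting cycle. They are distinct and lie in cyclic order.

Put $y_k=\cos(x_k-x_0)$, with mean $\bar y$. The indices with $y_k>\bar y$ form a nonempty proper cyclic interval. Choose $\vartheta$ and $C$ so that $w_k=\cos(2\pi k/q-\vartheta)$ is greater than $C$ on this interval and less than $C$ off it. Then

$$\sum_kw_ky_k=\sum_k(w_k-C)(y_k-\bar y)>0. \tag{9}$$

For a complex signal $Z$, define

$$\Lambda(Z)=\sum_{k=0}^{q-1}w_k\operatorname{Re}\big(e^{-ix_0}Z(kT)\big).$$

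If $Z$ has period $dT$ for a divisor $d<q$ of $q$, then $\Lambda(Z)=0$, because the $w_k$ sum to zero on each residue class modulo $d$.

**Step 2: a self-consistent state.** Let $\mathcal B$ be the set of pairs of measurable $qT$-periodic functions of modulus at most one. It is convex, compact and metrizable in the weak-* topology. A pair in $\mathcal B$ determines both fields, and hence the $q$-day phase map $\Psi_\omega$ of every cell. Let $\ell_\omega(x)$ be $\Lambda$ applied to the signal $t\mapsto e^{i\Phi_{\omega,t}(x)}$.

For regular $\omega$ with rational rotation number, let $\nu_1,\dots,\nu_r$ be the uniform measures on the attracting cycles of $\Psi_\omega$. For irrational rotation number, let $r=1$ and let $\nu_1$ be the unique invariant probability measure. In both populations, set

$$\mu_\omega=\frac{\sum_ie^{l_i}\nu_i}{\sum_ie^{l_i}},\qquad l_i=\int\ell_\omega\,d\nu_i. \tag{10}$$

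These measures are $\Psi_\omega$-invariant, so (8) defines a map $\mathcal S_\tau:\mathcal B\to\mathcal B$.

Rule (10) is weakly continuous under $C^1$ convergence of the phase maps, as long as all the $q$-day maps involved are regular. Indeed, if the limit is hyperbolic, its cycles persist and no new ones appear. If the limit has irrational rotation number, every limit of invariant measures is its unique invariant measure. In particular, $\mu_\omega$ is measurable in $\omega$.

Given a convergent sequence in $\mathcal B$, almost every frequency is regular for all its terms and for its limit. By Lemma S2 and dominated convergence, the outputs converge at every time other than the starting times of meals. The same holds if $\tau\to0$ along the sequence.

Thus $\mathcal S_\tau$ is continuous. By the Schauder–Tychonoff theorem it has a fixed point, which is a $qT$-periodic solution of the model.

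**Step 3: shorter periods are impossible for $\tau=0$.** Let $Z\in\mathcal B$ have period $dT$, where $d<q$ divides $q$. We claim that the peripheral output satisfies

$$\Lambda\big(\mathcal S_0(Z)_F\big)>0. \tag{11}$$

The map $\Psi_\omega$ is an iterate of the $d$-day map, which therefore permutes the $\nu_i$. The average of the $\nu_i$ generates a $dT$-periodic signal, so $\sum_il_i=0$. It follows that

$$\int\ell_\omega\,d\mu_\omega=\frac{\sum_il_i(e^{l_i}-1)}{\sum_ie^{l_i}}\ge0,$$

with strict inequality if some $l_i\ne0$. It remains to find an interval of frequencies on which this happens.

By Dirichlet's approximation theorem, there are $\Omega_k\to\infty$ with $e^{i\Omega_kt}\to1$ for $t=t_1,\dots,t_n,T$. For a cell of frequency $\omega_*+\Omega_k$, use the variable $\phi-\Omega_kt$. Between meals it obeys (1) with frequency $\omega_*$ and field $he^{-i\Omega_kt}$. This field tends weak-* to zero by the Riemann–Lebesgue lemma. The meal maps are conjugated by rotations that tend to the identity.

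By Lemma S2, the circle maps at times $T,\dots,qT$ therefore converge in $C^1$ to those of Step 1. For large $k$, the $q$-day map has a hyperbolic attracting fixed point near $x_0$, and $\ell_\omega$ is positive there by (9). This persists on an interval of frequencies. Since $g_F>0$, we obtain (11).

A fixed point of $\mathcal S_0$ with period $dT$ would make the left side of (11) zero, so none exists. A period of $d'<q$ days would imply a period of $\gcd(d',q)$ days. This proves the theorem for $\tau=0$.

**Step 4: short meals.** If no $\tau_q$ existed, there would be $\tau_k\to0$ and fixed points $Z^k$ of $\mathcal S_{\tau_k}$ with a common period $dT$, where $d<q$ divides $q$. A subsequence converges to a $dT$-periodic $Z\in\mathcal B$. By Step 2,

$$0=\Lambda\big(\mathcal S_{\tau_k}(Z^k)_F\big)\longrightarrow\Lambda\big(\mathcal S_0(Z)_F\big),$$

which contradicts (11). ∎

## 4 Discussion

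A second harmonic is added to a phase response curve to improve the fit to data, but it also changes which inputs are interchangeable. With one harmonic, any history acts on a cell through three numbers. With a nonresonant second harmonic, the phase map retains the whole record of instantaneous meals, however long it is. Evenly spaced meals then become a cue with at least four possible readings for suitably tuned cells. A daily schedule of short meals can also support collective rhythms lasting several days.

These findings are compatible with the practical conclusion of [3], since a meal can correct the mean phase of a tissue without reproducing its entire phase map. They do show that the four-dimensional equations used there approximate the oscillator model and are not an exact reduction of it.

Several questions remain. First, our results concern exact equalities. The group in Theorem 1 is dense [9], so approximate cancellations abound, and we have no bound on the precision needed to read a meal record. Second, we have not estimated the locking ranges or the threshold in the corollary, and we do not claim that the aged value $K_{LF}=0.035$ of [3] lies below that threshold. Third, Theorem 4 establishes existence only. Its strict inequality comes from high-frequency cells, and it gives neither the amplitude nor the collective stability of the slow rhythm. Lastly, long meals in a time-dependent field are not covered, and neither are resonant response curves. The proofs of Theorems 2, 3(a) and 4 use nonresonance only at $c=0$. When it fails there, the meal maps are algebraic, and methods closer to Cohen's [11] appear to be needed.

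## Supplementary Information

### S1 Proof of Lemma 1

From (2) and (3),

$$-2P_c=A_2e^{i\zeta_2}z^4+A_1e^{i\zeta_1}z^3-2i(c+\sigma)z^2-A_1e^{-i\zeta_1}z-A_2e^{-i\zeta_2}.$$

Its roots $a_1,\dots,a_4$ therefore satisfy

$$J:=\Big(\sum a_k\Big)\Big(\sum a_k^{-1}\Big)=\kappa^2,\qquad I:=\frac{(\sum a_k)^4}{\prod a_k}=-\kappa^4e^{-2i(\zeta_2-2\zeta_1)}.$$

Let $\mathbb K$ be the algebraic closure of $\mathbb Q(\kappa)$ in $\mathbb C$. By hypothesis, $J\in\mathbb K\setminus\{0,16\}$ and $I\notin\mathbb K$.

Suppose that $\eta_c$ is exact. It has no simple pole, so the roots are $a,a,b,b$. If $a=b$, then $J=16$. Otherwise the residue at $a$ is a nonzero multiple of $a+b$, so $a+b=0$ and $J=0$. Both cases are excluded.

Suppose instead that $\eta_c=C\,du/u$. The roots are then distinct, and $\eta_c=C\sum n_k\,dz/(z-a_k)$ with nonzero integers $n_k$. Since $\eta_c$ vanishes at $\infty$ and at $0$,

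$$\sum n_k=\sum n_ka_k=\sum n_ka_k^{-1}=0. \tag{S1}$$

We first show that two of the $n_k$ are equal. As $I$ is transcendental over $\mathbb K$, there is a non-archimedean absolute value on $\mathbb K(I)$ that is trivial on $\mathbb K$ and has $\|I\|>1$. Extend it to $\mathbb K(a_1,\dots,a_4)$. The values $\|a_k\|$ are not all equal, since otherwise $\|I\|\le1$. By (S1), the largest and the smallest are each attained at least twice. We may thus assume

$$\|a_1\|=\|a_2\|>\|a_3\|=\|a_4\|.$$

If $n_1\ne n_2$, then $\sum a_k=\sum(1-n_k/n_1)a_k$ has absolute value $\|a_2\|$. Similarly, if $n_3\ne n_4$, then $\sum a_k^{-1}$ has absolute value $\|a_4\|^{-1}$. These cannot both hold, because $\|J\|=1$.

Now discard the absolute value and relabel so that $n_3=n_4$. Put $r_j=1-n_j/n_3$ for $j=1,2$. By (S1), $r_1+r_2=4$ and

$$J=(r_1a_1+r_2a_2)\Big(\frac{r_1}{a_1}+\frac{r_2}{a_2}\Big)=r_1^2+r_2^2+r_1r_2\Big(\frac{a_1}{a_2}+\frac{a_2}{a_1}\Big).$$

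Since $J\ne16$, we have $r_1r_2\ne0$, and hence $a_1/a_2\in\mathbb K$. Rescaling all roots preserves $I$, $J$ and (S1), so take $a_2=1$. Then (S1) shows that $a_3+a_4$ and $a_3^{-1}+a_4^{-1}$ lie in $\mathbb K$.

If $a_3+a_4\ne0$, then $a_3a_4\in\mathbb K$. All the roots then lie in $\mathbb K$, which contradicts $I\notin\mathbb K$.

If $a_3+a_4=0$, then $n_1a_1+n_2=n_1a_1^{-1}+n_2=0$. Since $a_1\ne a_2$, this gives $a_1=-1$ and $J=0$, again a contradiction. ∎

### S2 Two standard facts about phase maps

**Lemma S1.** *Fix a bounded periodic field and a stimulus of the same period that is bounded or consists of instantaneous meals. Then almost every frequency is regular.*

*Proof.* The lifted period map is $C^1$ in $(\omega,x)$. It satisfies $\partial_\omega\Phi_\omega>0$ and tends to $\pm\infty$ as $\omega\to\pm\infty$. For each $p/q$, the equation $\Phi_\omega^q(x)=x+2\pi p$ therefore defines $\omega$ as a $C^1$ function of $x$. A periodic point is nonhyperbolic exactly when it is a critical point of this function. The critical values have measure zero by Sard's theorem, and there are countably many $p/q$. ∎

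**Lemma S2.** *Fix $\omega$, and let uniformly bounded fields $h_k$ converge weak-\* to $h$ on a finite interval. For a fixed bounded stimulus or fixed instantaneous meals, the phase maps converge in $C^1$. If instead the meals have fixed sizes and starting times and durations $\tau_k\to0$, the phase maps converge in $C^1$ to those with instantaneous meals, at every time other than a starting time.*

*Proof.* Consider first a bounded stimulus and any convergent sequence of initial phases. The solutions are uniformly Lipschitz in time. Since $h$ enters (1) linearly, every uniform subsequential limit solves the limiting integral equation. Uniqueness gives convergence, uniformly in time and in the initial phase.

The derivative of the phase map is

$$\exp\int\big[-\operatorname{Re}(h_ke^{-i\phi})+FM'(\phi)\big]\,dt,$$

and it converges uniformly for the same reason. Composition with fixed meal maps preserves $C^1$ convergence.

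During a meal of size $s$ and duration $\tau_k$, use the amount eaten as the time variable. The vector field becomes $M+O(\tau_k)$ in the $C^1$ norm, so the phase map of the meal tends to $E_0^s$ in $C^1$. Shortening the following fast by $\tau_k$ changes its phase map by $O(\tau_k)$ in $C^1$. Composing these maps completes the proof. ∎
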